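# Exactly Similar Unit Root Testing for the Integer-Valued ARCH Process with Unknown Intercept

Claude

*Autonomous unpublished manuscript*

## Abstract

The unit root test of Barreto-Souza and Chan for the Poisson INARCH(1) process requires the intercept $\beta$. In practice $\beta$ is estimated and then treated as known, although the estimation error can be of order $(\log n)^{-1/2}$. This paper asks whether the intercept can be eliminated exactly. It is proved that their test is asymptotically equivalent to a randomized test that does not involve $\beta$ and whose Type-I error equals the nominal level for every $\beta>0$ and every sample size. An explicit test with the same property comes within $\mathcal O(1/\log n)$ of the power envelope for known $\beta$ at any prescribed local alternative. For $\beta>1/2$, no valid test has a power loss of smaller order. In contrast, the classical exact tests, which condition on a sufficient statistic, are shown to have no local power.

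**Keywords:** Count time series; Cox-Ingersoll-Ross diffusion; Neyman structure; Nuisance parameter; Power envelope; Similar test.

## 1 Introduction

The Poisson INteger-valued AutoRegressive Conditional Heteroskedasticity (INARCH) process of order one is defined by
$$X_t\mid\mathcal F_{t-1}\sim\text{Poisson}(\beta+\alpha X_{t-1}),\qquad t=1,\dots,n,\tag{1}$$
where $\beta>0$, $\mathcal F_t=\sigma\{X_0,\dots,X_t\}$, and $X_0=\kappa$ is a fixed non-negative integer. It is a branching process with immigration, whose behavior at and near $\alpha=1$ was studied by Wei and Winnicki (1989) and Sriram (1994). Barreto-Souza and Chan (2024) proposed a Dickey–Fuller type test of $\mathtt H_0:\alpha=1$ against $\mathtt H_1:\alpha<1$. Both their statistic and their critical value depend on $\beta$. In the application to COVID-19 deaths in the arXiv version of their paper, $\beta$ is estimated and then regarded as known, and this step is assessed by simulation.

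The intercept is hard to estimate under $\mathtt H_0$. For $\beta>1/2$, the weighted least squares estimator of Wei and Winnicki (1990) converges only at the rate $\sqrt{\log n}$. Lu (2026a) obtained this rate for all $\beta>0$ with deterministic weights, and suggested inserting the estimate into a unit root test. Lu (2026b) found the faster rates available for $\beta\le1/2$, and Anne et al. (2026) showed that ordinary least squares is inconsistent for $\beta$ under nearly unstable alternatives. These results are asymptotic and do not control the Type-I error at a given sample size.

Finite-sample control can be obtained by maximizing a $p$-value over the nuisance parameter (Berger and Boos, 1994; Dufour, 2006), but the resulting tests are in general conservative. The classical way to reach the nominal level exactly is to condition on a sufficient statistic (Lehmann and Scheffé, 1950). This is asymptotically efficient in full exponential families (Michel, 1979), and Jansson and Moreira (2006) used it for nearly integrated regressors. Wijsman (1958) and Linnik (1968) constructed other similar tests for exponential families whose sufficient statistic is incomplete. Our method belongs to this last tradition.

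We ask whether a unit root test for (1) can have exactly the nominal Type-I error for every $\beta$, and how much power this costs. We obtain three answers.

1. To first order it costs nothing. The test of Barreto-Souza and Chan, like any suitably continuous test of the limiting diffusion, has an exactly similar version that does not use $\beta$.
2. The loss relative to the most powerful test with known $\beta$ can be made $\mathcal O(1/\log n)$. For $\beta>1/2$ this order is optimal, even among tests that are conservative or slightly oversized.
3. Conditional tests have limiting local power no greater than their level.

The idea is that, under $\mathtt H_0$, the log-Laplace transform of the whole sample is affine in $\beta$. An exponential of a linear statistic can therefore be paired with an exponential of an estimator of $\beta$ that has the same mean for all $\beta$. The first variable carries information on $\alpha$, while the second is nearly constant. Exact tests are assembled from such differences. To our knowledge, no exactly similar test with non-trivial local power was previously available for this model.

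Section 2 studies the Laplace exponent and the power envelope. The three answers are proved in Sections 3, 4 and 5, respectively. Section 6 discusses limitations and open problems.

## 2 Model and the Laplace Exponent

In this section, we collect the properties of (1) on which the tests rest. Write $P_{\alpha,\beta}$ for the law of the sample, $P_\beta=P_{1,\beta}$, $\lambda_t=\beta+X_{t-1}$ and $W_t=X_t-\lambda_t$. Fix a level $\zeta\in(0,1)$ and a constant $\gamma>0$, and put
$$\alpha_n=1-\gamma/n,\qquad \zeta_*=\min(\zeta,1-\zeta),\qquad L=\sum_{t=1}^n\frac1t\sim\log n.$$
The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, and in this section they are uniform for $\beta$ in compact subsets of $(0,\infty)$.

**Definition 2.1.** A test is a function $\varphi$ of the sample with values in $[0,1]$, interpreted as the probability of rejection. It is *exactly similar* if $E_\beta\varphi=\zeta$ for every $\beta>0$.

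Randomization cannot be avoided in general. If $\kappa=0$, letting $\beta\to0$ shows that an exactly similar test equals $\zeta$ on the zero path.

Let $\mathcal X^{(n)}$ interpolate linearly the values $\mathcal X^{(n)}(t/n)=X_t/n$. By Theorem 2.1 of Wei and Winnicki (1989), under $P_\beta$ it converges weakly in $C[0,1]$ to the solution of
$$d\mathcal X(r)=\beta\,dr+\sqrt{\mathcal X(r)}\,dB(r),\qquad \mathcal X(0)=0.$$
We also write $P_\beta$ for the law of this diffusion. The variable $\mathcal X(r)$ has a gamma distribution, and $\mathcal X(r\,\cdot)$ is distributed as $r\mathcal X(\cdot)$. Both the chain and the diffusion are *additive*: under $\mathtt H_0$, summing independent copies adds their intercepts and their starting values.

Let $\mathbb C_+=\{x:\operatorname{Re}x\ge0\}$. The function $f(x)=1-e^{-x}$ maps $\mathbb C_+$ into itself and is 1-Lipschitz there. For $z\in\mathbb C_+^n$, put $\|z\|=\sum_t|z_t|$ and define
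$$v_{n+1}(z)=0,\qquad v_t(z)=f\big(z_t+v_{t+1}(z)\big),\qquad A(z)=\sum_{t=1}^nv_t(z).$$
The following formula is standard for affine processes (Darolles et al., 2006).

**Proposition 2.2.** *We have $|v_t(z)|\le\sum_{r\ge t}|z_r|$ and, for $0\le m<n$,*
$$E_\beta\Big(e^{-\sum_{t>m}z_tX_t}\,\Big|\,\mathcal F_m\Big)=\exp\Big\{-\beta\sum_{t>m}v_t(z)-v_{m+1}(z)X_m\Big\}.$$
*In particular, $E_\beta e^{-\sum_tz_tX_t}=e^{-\beta A(z)-\kappa v_1(z)}$.*

*Proof.* Apply backward induction, using $|f(x)|\le|x|$ and $E_\beta(e^{-xX_t}\mid\mathcal F_{t-1})=e^{-(\beta+X_{t-1})f(x)}$. ∎

We estimate $\beta$ with the time weights of Lu (2026a). Let $w_t=1/\{Lt(t+1)\}$ for $t<n$ and $w_n=1/(Ln)$, so that $\sum_{r\ge t}w_r=1/(Lt)$. Define
$$\widetilde\beta_n=\sum_{t=1}^nw_tX_t=\beta+\frac\kappa L+\frac1L\sum_{t=1}^n\frac{W_t}t .$$
This statistic is non-negative. Since $E_\beta W_t^2=\kappa+\beta t$, it satisfies
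$$E_\beta(\widetilde\beta_n-\beta)^2\le C/L.\tag{2}$$
Put $A_0(s)=A(sw)$, and note that $A_0(0)=0$.

**Lemma 2.3.** *For $s\in\mathbb C_+$ and $z\in\mathbb C_+^n$,*
$$|A_0'(s)-1|\le\frac{|s|}L,\qquad |A(z+sw)-A(z)-A_0(s)|\le\frac{n\|z\|\,|s|}L,\qquad |v_1(z+sw)|\le\|z\|+\frac{|s|}L .$$

*Proof.* Write $v_t=v_t(sw)$, so that $|v_t|\le|s|/(Lt)$. Differentiation in $s$ gives $v_t'=(1-v_t)(w_t+v_{t+1}')$. Since $|1-v_t|\le1$, induction gives $|w_t+v'_{t+1}|\le1/(Lt)$, and then
$$\Big|v_t'-\frac1{Lt}\Big|\le\sum_{r\ge t}\frac{|s|}{(Lr)^2}.$$
Summing over $t$ proves the first bound.

Next, let $e_t=v_t(z+sw)-v_t(z)-v_t(sw)$. The identity $f(x+y)=f(x)+f(y)-f(x)f(y)$ and the Lipschitz property yield
$$|e_t|\le|e_{t+1}|+|v_t(z)|\,|v_t(sw)|\le|e_{t+1}|+\frac{\|z\|\,|s|}{Lt}.$$
Hence $\sum_t|e_t|\le n\|z\||s|/L$. The third bound follows from Proposition 2.2. ∎

The likelihood ratio will be governed by the linear statistic
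$$T_n=\frac{X_n}n+\frac\gamma{2n^2}\sum_{t=1}^nX_t=:\sum_{t=1}^n\tau_tX_t,\qquad n\|\tau\|=1+\frac\gamma2 .$$
Its weak limit is $\mathcal T=\mathcal X(1)+\frac\gamma2\int_0^1\mathcal X(r)\,dr$. The Laplace transform of $\mathcal T$ is classical (Pitman and Yor, 1982), but we need an error bound.

**Lemma 2.4.** *For $u\in\mathbb C_+$ we have $E_\beta e^{-u\mathcal T}=e^{-\beta\Psi(u)}$, where*
$$\Psi(u)=2\log\Big\{\cosh\frac{\sqrt{\gamma u}}2+\sqrt{\frac u\gamma}\,\sinh\frac{\sqrt{\gamma u}}2\Big\},\qquad\Psi(0)=0.$$
*Moreover, $\operatorname{Re}\Psi(u)\ge0$, $|\Psi(u)|\le C|u|$, and*
$$1+\operatorname{Re}\Psi(u)\ge c(1+|u|)^{1/2},\qquad |A(u\tau)-\Psi(u)|\le\frac{C|u|(1+|u|)^2}n.\tag{3}$$

*Proof.* Let $V'=\gamma u/2-V^2/2$ with $V(0)=u$. Since $(\operatorname{Re}V)'\ge-(\operatorname{Re}V)^2/2$, the solution stays in $\mathbb C_+$. Therefore $(|V|^2)'\le\gamma|u||V|$. It follows that $V$ exists on $[0,1]$, with
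$$|V|\le C|u|,\qquad |V'|\le C|u|(1+|u|),\qquad |V''|\le C|u|(1+|u|)^2.$$
The function $y(r)=\exp(\frac12\int_0^rV)$ solves $y''=\gamma uy/4$ with $y(0)=1$ and $y'(0)=u/2$. Thus $\int_0^1V=\Psi(u)$, which gives $\operatorname{Re}\Psi(u)\ge0$ and $|\Psi(u)|\le C|u|$. Writing the hyperbolic functions as exponentials shows that $|y(1)|\ge\sinh(\operatorname{Re}\sqrt{\gamma u}/2)$. This gives the first part of (3).

Put $y_t=V(1-t/n)/n$. Taylor's formula and the bound $|f(x)-x+x^2/2|\le|x|^3/6$ on $\mathbb C_+$ give, for $t<n$,
$$|y_t-f(u\tau_t+y_{t+1})|\le C|u|(1+|u|)^2/n^3.$$
Also $|y_n-f(u\tau_n)|\le C|u|(1+|u|)/n^2$. By the Lipschitz property, $|v_t(u\tau)-y_t|\le C|u|(1+|u|)^2/n^2$ for all $t$. Summing, and comparing the Riemann sum $\sum_ty_t$ with $\int_0^1V$, proves the second part of (3). Letting $n\to\infty$ in Proposition 2.2 identifies the Laplace transform of $\mathcal T$. ∎

Denote by $F_\beta$ the distribution function of $\mathcal T$, and by $q(\beta)$ its $\zeta$-quantile.

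**Lemma 2.5.** *(i) $F_\beta$ has a density bounded by $C$, and $q$ is positive and infinitely differentiable on $(0,\infty)$.*

*(ii) For each $\beta$ there is $c_1>0$ such that $F_{\beta-h}(q(\beta))\ge\zeta+c_1h$ for all small $h>0$.*

*(iii) Let $0\le m<n$, $M\ge1$ and $Z_m=(m+X_m)/n+n^{-2}\sum_{t=1}^mX_t$. Then*
$$\sup_x|P_\beta(T_n\le x\mid\mathcal F_m)-F_\beta(x)|\le C\Big(MZ_m+\frac{M^3}n+\frac1M\Big).$$
*In particular, $\sup_x|P_\beta(T_n\le x)-F_\beta(x)|\le Cn^{-1/4}$.*

*Proof.* By (3) and Fourier inversion, $F_\beta(x)$ is infinitely differentiable in $(\beta,x)$ and has a bounded density.

For $\beta=1/4$, the process $\mathcal X$ is distributed as $B^2/4$. Then $\mathcal T$ is a positive Gaussian quadratic form, so $\Psi(u)=2\sum_j\log(1+\mu_ju)$ for some summable $\mu_j>0$. For general $\beta$, it follows that $\mathcal T$ is distributed as $\sum_j\mu_j\Gamma_j$, with $\Gamma_j$ independent gamma variables of shape $2\beta$ and unit scale. The first summand has a positive density on $(0,\infty)$, and the rest is arbitrarily small with positive probability. So $F'_\beta>0$ on $(0,\infty)$, and the implicit function theorem gives (i).

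For (ii), split $\mathcal T$ into independent parts with parameters $\beta-h$ and $h$. With $q=q(\beta)$,
$$F_{\beta-h}(q)-F_\beta(q)\ge F_{\beta-h}(q)\{1-F_h(q)\}\ge\zeta\,P_h(\mu_1\Gamma_1>q)\ge c_1h.$$

For (iii), Proposition 2.2 and (3) show that $E_\beta(e^{-i\omega T_n}\mid\mathcal F_m)$ differs from $e^{-\beta\Psi(i\omega)}$ by at most $C|\omega|\{Z_m+(1+|\omega|)^2/n\}$. Apply Esseen's smoothing inequality on $[-M,M]$ (Feller, 1971, Section XVI.3). The last statement is the case $m=0$, $M=n^{1/4}$. ∎

We now compute the power envelope, following the point-optimal approach of Elliott et al. (1996). The likelihood approximation is the discrete form of the Girsanov formula for $\mathcal X$; see Overbeck (1998). Define
$$\Lambda_n=\frac{dP_{\alpha_n,\beta}}{dP_\beta},\qquad\widetilde\Lambda_n=e^{\gamma(\beta-T_n)},\qquad\varphi_n^*=\mathbf 1\{T_n\le q(\beta)\},$$
$$\Pi(\beta)=E_\beta\big(e^{\gamma(\beta-\mathcal T)}\mathbf 1\{\mathcal T\le q(\beta)\}\big).$$
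Since $\Psi(\gamma)=\gamma$, the decreasing function $e^{\gamma(\beta-\mathcal T)}$ of $\mathcal T$ has mean one. Hence $\Pi(\beta)>\zeta$.

**Proposition 2.6.** *For $n\ge2\gamma$ we have $E_\beta|\Lambda_n-\widetilde\Lambda_n|\le Cn^{-1/2}$. With $\Delta_n=\min(|T_n-q(\beta)|,1)$, every test $\varphi$ satisfies*
$$\Pi(\beta)-E_{\alpha_n,\beta}\varphi\ge cE_\beta\big(|\varphi_n^*-\varphi|\Delta_n\big)-C(E_\beta\varphi-\zeta)_+-Cn^{-1/4}.\tag{4}$$
*The most powerful level-$\zeta$ test of $P_\beta$ against $P_{\alpha_n,\beta}$ has power $\Pi(\beta)+\mathcal O(n^{-1/4})$.*

*Proof.* Put $r_t=1-\beta/\lambda_t\in[0,1)$. Then $\log\Lambda_n=\sum_t\{X_t\log(1-\gamma r_t/n)+\gamma X_{t-1}/n\}$. Expanding the logarithm gives
$$\log\frac{\Lambda_n}{\widetilde\Lambda_n}=\frac{\gamma\kappa}n+\frac{\gamma\beta}n\sum_t\frac{W_t}{\lambda_t}+\frac{\gamma^2}{2n^2}\sum_tX_t(1-r_t^2)+\mathcal O\Big(\frac1{n^3}\sum_tX_t\Big).$$
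The first sum has variance at most $n/\beta$, and $1-r_t^2\le2\beta/\lambda_t$. So the right-hand side is $\mathcal O(n^{-1/2})$ in $L^1$. Furthermore,
$$(\widetilde\Lambda_n-\Lambda_n)_+\le e^{\gamma\beta}|\log(\Lambda_n/\widetilde\Lambda_n)|,$$
while $E_\beta\Lambda_n=1$, and $E_\beta\widetilde\Lambda_n=1+\mathcal O(1/n)$ by (3). This proves the first claim.

By Lemma 2.5(iii), $E_\beta\varphi_n^*=\zeta+\mathcal O(n^{-1/4})$ and $E_\beta(\varphi_n^*\widetilde\Lambda_n)=\Pi(\beta)+\mathcal O(n^{-1/4})$. With $k=e^{\gamma(\beta-q(\beta))}$,
$$(\varphi_n^*-\varphi)(\widetilde\Lambda_n-k)=|\varphi_n^*-\varphi|\,|\widetilde\Lambda_n-k|\ge c|\varphi_n^*-\varphi|\Delta_n.$$
Taking expectations gives (4). The last claim follows from (4) and from the test $\varphi_n^*\min(1,\zeta/E_\beta\varphi_n^*)$. ∎

Because $\gamma$ is arbitrary and $\widetilde\Lambda_n$ is bounded, two sequences of tests with $E_\beta|\varphi_n-\varphi_n'|\to0$ have the same limiting power against every nearly unstable alternative with intercept $\beta$.

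## 3 Exactly Similar Unit Root Tests

In this section, we remove the intercept from a test that requires it. The basic identity is an immediate consequence of Proposition 2.2. Suppose that $z\in\mathbb C_+^n$ and $\sigma\in\mathbb C_+$ satisfy $A_0(\sigma)=A(z)$, and put $\nu(z,\sigma)=e^{\kappa\{v_1(\sigma w)-v_1(z)\}}$. Then
$$E_\beta\Big\{e^{-\sum_tz_tX_t}-\nu(z,\sigma)\,e^{-\sigma\widetilde\beta_n}\Big\}=0\qquad\text{for every }\beta>0.\tag{5}$$
The variable in braces is bounded and does not involve $\beta$.

Let $C^+[0,1]$ denote the non-negative continuous functions with the uniform norm.

**Theorem 3.1.** *Let $\psi:C^+[0,1]\times(0,\infty)\to[0,1]$ be measurable. Assume that, for every $\beta>0$, $E_\beta\psi(\mathcal X,\beta)=\zeta$ and $\psi$ is continuous at $(\mathcal X,\beta)$ with $P_\beta$-probability one. Then there are exactly similar tests $\varphi_n$, $n\ge1$, such that*
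$$E_\beta\big|\varphi_n-\psi(\mathcal X^{(n)},\beta)\big|\longrightarrow0\qquad\text{for every }\beta>0.$$

**Remark 3.2.** The choice $\psi(x,b)=\mathbf 1\{x(1)+\frac\gamma2\int_0^1x\le q(b)\}$ gives exactly similar tests whose power at $(\alpha_n,\beta)$ tends to $\Pi(\beta)$ for all $\beta>0$.

*Proof.* Raising the intercept by $h$ adds to $\mathcal X^{(n)}$, or to $\mathcal X$, a non-negative submartingale with terminal mean $h$. By Doob's inequality, the law of $\mathcal X$ is therefore weakly continuous in $\beta$. The same argument and (2) give
$$(\mathcal X^{(n)},\widetilde\beta_n)\Rightarrow(\mathcal X,\beta)\quad\text{under }P_{\beta_n},\text{ whenever }\beta_n\to\beta>0.\tag{6}$$

Fix $\varepsilon\in(0,1)$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[\varepsilon,1/\varepsilon]$, and compactly supported in $(0,\infty)$. Let $I_kx$ interpolate linearly the values $0,\ x(1/k)\wedge k,\dots,x(1)\wedge k$ at the points $0,1/k,\dots,1$. Put
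$$\psi_k(x,b)=\inf_{y,b'}\big\{\psi(y,b')+k\|I_kx-y\|_\infty+k|b-b'|\big\}\in[0,1].$$
If $(x_k,b_k)$ tends to a continuity point $(x,b)$ of $\psi$ with $x(0)=0$, then $\psi_k(x_k,b_k)\to\psi(x,b)$. By the extended continuous mapping theorem, $E_{b_k}|\psi_k-\psi|(\mathcal X,b_k)\to0$ whenever $b_k\to b>0$. We may thus fix $k$ so that $E_b|\psi_k-\psi|(\mathcal X,b)\le\varepsilon$ on the support of $\chi$.

The product $\chi(b)\psi_k(x,b)$ is a continuous function of $(e^{-x(1/k)},\dots,e^{-x(1)},e^{-b})\in[0,1]^{k+1}$. By the Weierstrass theorem, it is uniformly within $\varepsilon$ of a finite sum
$$p(x,b)=\sum_ja_je^{-u_j(x)-s_jb},$$
where $s_j\ge0$ and each $u_j$ is a non-negative combination of the $x(i/k)$. Consequently,
$$|E_bp(\mathcal X,b)-\zeta\chi(b)|\le2\varepsilon\qquad\text{for all }b>0.\tag{7}$$

For $n\ge k$, write $u_j(\mathcal X^{(n)})=\sum_{t=1}^nz_{jt}X_t$, with $z_{jt}\ge0$ and $n\|z_j\|$ bounded. Weak convergence and Proposition 2.2 show that $A(z_j)\to\Psi_j$, where $E_be^{-u_j(\mathcal X)}=e^{-b\Psi_j}$. By Lemma 2.3, $A(z_j+s_jw)\to\Psi_j+s_j$, and $A_0(\sigma)\to\sigma$ locally uniformly. Hence, for large $n$, there are $\sigma_{jn}\ge0$ with
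$$A_0(\sigma_{jn})=A(z_j+s_jw),\qquad\sigma_{jn}\to\Psi_j+s_j,\qquad\nu_{jn}:=\nu(z_j+s_jw,\sigma_{jn})\to1.$$
The limit $\Psi_j+s_j$ is positive except for a constant term, for which $\sigma_{jn}=0$. Therefore
$$H_n(b)=\sum_ja_j\nu_{jn}e^{-\sigma_{jn}b}$$
converges to $E_bp(\mathcal X,b)$ uniformly in $b>0$. Together with (7), this gives $|p-H_n-\chi(\psi_k-\zeta)|\le4\varepsilon$ for all $x$, all $b\ge0$, and large $n$.

Since $\chi(\psi_k-\zeta)\in[-\zeta,1-\zeta]$, the statistic
$$\varphi_{n,\varepsilon}=\zeta+\frac{p(\mathcal X^{(n)},\widetilde\beta_n)-H_n(\widetilde\beta_n)}{1+4\varepsilon/\zeta_*}$$
takes values in $[0,1]$. It is exactly similar by (5). Applying (6) along convergent subsequences of intercepts gives
$$\limsup_{n\to\infty}\ \sup_{\varepsilon\le\beta\le1/\varepsilon}E_\beta|\varphi_{n,\varepsilon}-\psi(\mathcal X^{(n)},\beta)|\le C\varepsilon,$$
where $C$ depends only on $\zeta$. Take $\varphi_n=\varphi_{n,\varepsilon_n}$, with $\varepsilon_n\downarrow0$ slowly enough, and put $\varphi_n\equiv\zeta$ for the finitely many remaining $n$. ∎

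The test of Barreto-Souza and Chan (2024) uses $\widehat\alpha_n=\sum_{t=2}^nX_{t-1}(X_t-\beta)\big/\sum_{t=2}^nX_{t-1}^2$. It rejects when $n(\widehat\alpha_n-1)$ is below the $\zeta$-quantile of
$$\mathcal D_0=\frac{\int_0^1\mathcal X^{3/2}dB}{\int_0^1\mathcal X^2dr}.$$
Denote this test, computed with the true intercept, by $\delta_n(\beta)$.

**Corollary 3.3.** *There are exactly similar tests $\varphi_n$ such that $E_\beta|\varphi_n-\delta_n(\beta)|\to0$ for every $\beta>0$.*

*Proof.* By Itô's formula, $\mathcal D_0=D(\mathcal X,\beta)$, where
$$D(x,b)=\frac{x(1)^2-(2b+1)\int_0^1x}{2\int_0^1x^2},\qquad D(0,b)=0.$$
We first show that $\mathcal D_0$ has no atoms. For real $y$, let
$$Y(r)=\mathcal X(r)^2-(2\beta+1)\int_0^r\mathcal X-\frac{2y}r\int_0^r\mathcal X^2.$$
By scaling, $P_\beta(Y(r)=0)=P_\beta(\mathcal D_0=y)$ for all $r>0$. On $[1,2]$, $Y$ is a continuous semimartingale with $d\langle Y\rangle=4\mathcal X^3dr$. The occupation times formula gives $\int_1^2\mathbf 1\{Y=0\}\mathcal X^3dr=0$. Since $\mathcal X(r)>0$ almost surely for each $r$, the probability above is zero.

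The distribution function $G_b(y)$ of $\mathcal D_0$ under $P_b$ is therefore jointly continuous in $(b,y)$. So Theorem 3.1 applies to $\psi(x,b)=\mathbf 1\{G_b(D(x,b))<\zeta\}$.

Finally, we have
$$2X_{t-1}(X_t-X_{t-1})=X_t^2-X_{t-1}^2-(\beta+W_t)^2,$$
and $\sum_t(W_t^2-\lambda_t)$ is a martingale with variance $\mathcal O(n^3)$. Hence $n(\widehat\alpha_n-1)-D(\mathcal X^{(n)},\beta)\to0$ in probability. Thus $\delta_n(\beta)$ and $\psi(\mathcal X^{(n)},\beta)$ agree with probability tending to one. ∎

## 4 Power Loss

Theorem 3.1 gives no rate. In this section, we construct an explicit test with power loss $\mathcal O(1/\log n)$, and then prove a matching lower bound.

Fix a compact interval $K\subset(0,\infty)$. Let $\chi:\mathbb R\to[0,1]$ be infinitely differentiable, equal to one on a neighborhood of $K$, and compactly supported in $[b_0,\infty)$ for some $b_0>0$. Define
$$g(x,b)=e^b\chi(b)\mathbf 1\{|x|\le q(b)\},\qquad\widehat g(\omega,\xi)=\int e^{(1+i\xi)b}\chi(b)\,\frac{2\sin\{\omega q(b)\}}\omega\,db,$$
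so that $\widehat g$ is the Fourier transform of $g$.

Let $J$ be the probability density proportional to $\{\sin(x/4)/x\}^4$. It is even, it has finite variance, and its characteristic function $\widehat J$ vanishes outside $[-1,1]$. For a small constant $\eta\in(0,1]$, put $\Omega=\eta\sqrt L$ and
$$a(\omega,\xi)=\frac1{4\pi^2}\,\widehat g(\omega,\xi)\,\widehat J(\omega/\Omega)\,\widehat J(\xi/\Omega).$$

For $|\omega|,|\xi|\le\Omega$, write $s=1+i\xi$, $z=i\omega\tau+sw$ and $\sigma_0=s+\Psi(i\omega)$. Let $\sigma$ be the solution of $A_0(\sigma)=A(z)$ with $|\sigma-\sigma_0|\le1/2$; its existence is proved below. Set
$$p(x,b)=\iint a\,e^{-i\omega x-sb}\,d\omega\,d\xi,\qquad H(b)=\operatorname{Re}\iint a\,\nu(z,\sigma)\,e^{-\sigma b}\,d\omega\,d\xi .$$
The test is
$$\varphi_n=\zeta+\rho_n\big\{p(T_n,\widetilde\beta_n)-H(\widetilde\beta_n)\big\},\tag{8}$$
where $\rho_n$ is the largest number in $[0,1]$ such that $\zeta+\rho_n\{p(x,b)-H(b)\}\in[0,1]$ for all $x,b\ge0$. For the finitely many $n$ at which the construction is unavailable, take $\varphi_n\equiv\zeta$.

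**Theorem 4.1.** *If $\eta$ is small enough, the test (8) is exactly similar for every $n$, and for $n\ge\max(2,2\gamma)$,*
$$\sup_{\beta\in K}\big|E_{\alpha_n,\beta}\varphi_n-\Pi(\beta)\big|\le\frac C{\log n}.$$

**Remark 4.2.** The interval $K$ affects only the power. The Type-I error equals $\zeta$ for all $\beta>0$.

*Proof.* Take $n$ so large that $\Omega\ge1$, and put $R=1+|\omega|+|\xi|$. Until $\eta$ is fixed, the constants do not depend on it. Four integrations by parts, and Plancherel's identity, give respectively
$$|\widehat g|\le C\frac{(1+|\omega|)^3}{(1+|\xi|)^4},\qquad\int|\widehat g|^2d\xi\le\frac C{(1+|\omega|)^2}.$$
Using the first bound, and then the second with the Cauchy–Schwarz inequality, we get
$$\iint|\widehat g|\,R^2e^{-c\sqrt{|\omega|}}<\infty\quad\text{for all }c>0,\qquad\iint_{[-\Omega,\Omega]^2}|\widehat g|\,(1+|\omega|)^{1/2}\le C\Omega.\tag{9}$$
We shall also use, on all of $\mathbb R^2$,
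$$|1-\widehat J(\omega/\Omega)\widehat J(\xi/\Omega)|\le CR^2/\Omega^2.\tag{10}$$

*Step 1: exact similarity.* Lemmas 2.3 and 2.4 give, on $[-\Omega,\Omega]^2$,
$$\begin{aligned}|A(z)-A_0(\sigma_0)|&\le|A(z)-A(i\omega\tau)-A_0(s)|+|A(i\omega\tau)-\Psi(i\omega)|+|A_0(s)+\Psi(i\omega)-A_0(\sigma_0)|\\&\le C|\omega|R/L\le C\eta^2.\end{aligned}$$
Choose $\eta$ so that the last bound is at most $1/4$. The disc $|\sigma-\sigma_0|\le1/2$ lies in $\mathbb C_+$. On it, the map $\sigma\mapsto\sigma-A_0(\sigma)+A(z)$ has derivative at most $C\Omega/L\le1/2$ in modulus for large $n$. So the map is a contraction of the disc. Its unique fixed point depends continuously on $(\omega,\xi)$ and satisfies
$$|\sigma-\sigma_0|\le\min(1/2,\ C|\omega|R/L).\tag{11}$$
Multiplying (5) by $a$, integrating and taking real parts, we obtain $E_\beta p(T_n,\widetilde\beta_n)=E_\beta H(\widetilde\beta_n)$ for every $\beta>0$. Thus (8) is exactly similar.

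*Step 2: the factor $\rho_n$.* If $U,U'$ are independent with density $J$, then $p(x,b)=e^{-b}Eg(x+U/\Omega,\,b+U'/\Omega)$. The function $e^b\chi(b)$ has a bounded second derivative and $EU'=0$. Hence
$$0\le p(x,b)\le\chi(b)+C/\Omega^2,\qquad x,b\ge0.\tag{12}$$
Put $H^0(b)=\iint a\,e^{-\sigma_0b}=E_bp(\mathcal T,b)$, with $\mathcal T=0$ when $b=0$. Lemma 2.3 gives $|\nu(z,\sigma)-1|\le CR/L$. Together with (11) and (3), this yields
$$|\nu(z,\sigma)e^{-\sigma b}-e^{-\sigma_0b}|\le\frac{CR}L(1+|\omega|b)\exp\{-cb(1+|\omega|)^{1/2}\}.$$
For $b\ge b_0$, the right-hand side is at most $CR^2e^{-c\sqrt{|\omega|}}/L$. For every $b\ge0$, it is at most $C\Omega(1+|\omega|)^{1/2}/L$. By (9),
$$\sup_{b\ge b_0}|H-H^0|\le C/L,\qquad\sup_{b\ge0}|H-H^0|\le C\eta^2.\tag{13}$$
Now fix $\eta$ so that the second bound is also at most $\zeta_*/2$. From here on, $\Omega^{-2}\le C/L$.

Fourier inversion, first in $\xi$ and then in $\omega$, gives
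$$\frac1{4\pi^2}\iint\widehat g\,e^{-\sigma_0b}=\chi(b)F_b(q(b))=\zeta\chi(b),\qquad b>0.$$
Thus (9), (10) and (13) imply
$$|H(b)-\zeta\chi(b)|\le C/L,\qquad b\ge b_0.\tag{14}$$
For $b\ge b_0$, (12) and (14) place $p-H$ in $[-\zeta-C/L,\ 1-\zeta+C/L]$. For $b<b_0$, both $p$ and $H^0$ lie in $[0,C/L]$ by (12), so (13) gives $|p-H|\le\zeta_*$ for large $n$. Consequently $1-\rho_n\le C/L$, and $p$ and $H$ are bounded uniformly in $n$.

*Step 3: the power.* Let $\beta\in K$. By (2), Chebyshev's inequality and (14), $E_\beta|H(\widetilde\beta_n)-\zeta|\le C/L$. Proposition 2.6 then gives
$$E_{\alpha_n,\beta}\varphi_n=E_\beta\{\widetilde\Lambda_n\,p(T_n,\widetilde\beta_n)\}+\mathcal O(1/L).$$
With $z'=(\gamma+i\omega)\tau+sw$, Proposition 2.2 shows that the expectation on the right equals
$$e^{\gamma\beta}\iint a\,e^{-\beta A(z')-\kappa v_1(z')}.$$
By Lemmas 2.3 and 2.4, the exponent differs from $-\beta\{s+\Psi(\gamma+i\omega)\}$ by at most $CR^2/L$, which is bounded on the support of $a$. Using (3), (9) and (10), we conclude that
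$$E_{\alpha_n,\beta}\varphi_n=\frac{e^{\gamma\beta}}{4\pi^2}\iint\widehat g\,e^{-\beta\{s+\Psi(\gamma+i\omega)\}}+\mathcal O(1/L).$$
Here $e^{-\beta\Psi(\gamma+i\omega)}$ is the Fourier transform of the measure $e^{-\gamma x}F_\beta(dx)$. By inversion, the main term is $\chi(\beta)\Pi(\beta)=\Pi(\beta)$. All bounds are uniform on $K$. ∎

The lower bound needs a harmonic moment estimate.

**Lemma 4.3.** *Let $\beta_1>1/2$. There is $C$ such that $E_b\{(\beta_1+X_t)^{-1}\mid X_0=x\}\le C/(t+1)$ for all $b\ge\beta_1$ and all integers $x,t\ge0$.*

*Proof.* By additivity, it suffices to take $b=\beta_1$ and $x=0$. Then $Ee^{-uX_t}=\exp\{-\beta_1\sum_{j=1}^tf^{\circ j}(u)\}$, where $f^{\circ j}$ is the $j$th iterate of $f$.

Choose $d\in(1/2,\beta_1)$. Since $1/f(u)-1/u\to1/2$ as $u\downarrow0$, there is $u_0>0$ with $1/f(u)\le1/u+d$ on $(0,u_0]$. On this interval $f^{\circ j}(u)\ge u/(1+dju)$. Comparing the sum with an integral gives
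$$Ee^{-uX_t}\le C\{1+d(t+1)\min(u,u_0)\}^{-\beta_1/d},\qquad u>0.$$
Integrate against $e^{-\beta_1u}du$ and use $\beta_1/d>1$. ∎

**Theorem 4.4.** *Let $\beta>1/2$. There is $c_*>0$ such that, for all large $n$, every test $\varphi$ with $\sup_{b>0}E_b\varphi\le\zeta+c_*/\log n$ satisfies*
$$E_{\alpha_n,\beta}\varphi\le\Pi(\beta)-\frac{c_*}{\log n}.$$

**Remark 4.5.** For $\beta>1/2$, Theorems 4.1 and 4.4 show that the smallest power loss is of exact order $1/\log n$. The order is the same for exactly similar tests as for all tests of level $\zeta$. Any plug-in or bootstrap test must also lose power, or exceed its level, by at least this order.

*Proof.* Fix $\beta_1\in(1/2,\beta)$. By Lemma 4.3, there is $C_1$ with $\sum_{t<n}E_{\beta_1}\{(\beta_1+X_t)^{-1}\mid X_0=x\}\le C_1L$ for all $x$. Put
$$h=(4C_1L)^{-1/2},\qquad m=\lfloor n/L^2\rfloor,\qquad Q=P_{\beta-h}.$$
Let $\ell_t$ be the density of $Q$ with respect to $P_\beta$ on $\mathcal F_t$. We keep $\lambda_t=\beta+X_{t-1}$, and take $n$ so large that $\beta-2h\ge\beta_1$ and $h^2\le\beta_1$.

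We first show that $E_Q\ell_m\le2$. Let $G\ge0$ be non-increasing, and let $N$ be Poisson with mean $(\lambda_t-h)^2/\lambda_t\ge\beta_1+X_{t-1}$. Direct summation gives
$$E_Q\Big(G(X_t)\frac{\ell_t}{\ell_{t-1}}\,\Big|\,\mathcal F_{t-1}\Big)=e^{h^2/\lambda_t}EG(N)\le e^{h^2/\lambda_t}E_{\beta_1}(G(X_t)\mid X_{t-1}).$$
The right-hand side is again non-increasing in $X_{t-1}$. Iterating backward,
$$E_Q\ell_m\le E_{\beta_1}\prod_{t<m}\Big(1+\frac{2h^2}{\beta_1+X_t}\Big).$$
Expand the product, as in the argument of Khas'minskii (1959). By the Markov property, the terms of degree $j$ contribute at most $(2h^2C_1L)^j=2^{-j}$. Hence $E_Q\ell_m\le2$.

Next, the Kullback–Leibler divergence of Poisson$(\lambda-h)$ from Poisson$(\lambda)$ is at most $h^2/\lambda$. Lemma 4.3 therefore gives
$$E_Q\log(\ell_n/\ell_m)\le Ch^2\sum_{t=m+1}^n\frac1t\le\frac{C\log L}L.$$
We also have $E_Q(\ell_m/\ell_n)=1$. The function $\log x+1/x-1$ is non-negative, and is bounded away from zero for $x\ge2$. By Markov's inequality,
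$$Q(\ell_n>2\ell_m)\le C(\log L)/L.\tag{15}$$

Apply Lemma 2.5(iii) under $Q$ with $M=L$, noting that $E_QZ_m\le C/L^2$. Since $\ell_m$ is $\mathcal F_m$-measurable and $F_{\beta-h}$ has a bounded density, for any $\delta>0$,
$$Q(\Delta_n<2\delta\ell_m)\le C\delta E_Q\ell_m+C/L.$$
Combining this with (15), we obtain a constant $C_2$ such that
$$Q(\Delta_n<\delta\ell_n)\le C_2\delta+C(\log L)/L.\tag{16}$$

Now let $\varphi$ be as in the statement, with $c_*\le1$. By Lemma 2.5(ii) and (iii),
$$E_\beta(|\varphi_n^*-\varphi|\ell_n)\ge E_Q(\varphi_n^*-\varphi)\ge c_1h-C/L.$$
On the other hand,
$$|\varphi_n^*-\varphi|\ell_n\le\delta^{-1}|\varphi_n^*-\varphi|\Delta_n+\ell_n\mathbf 1\{\Delta_n<\delta\ell_n\}.$$
Taking expectations and using (16),
$$E_\beta(|\varphi_n^*-\varphi|\Delta_n)\ge\delta\{c_1h-C_2\delta-C(\log L)/L\}.$$
Choose $\delta=c_1h/(2C_2)$. Since $(\log L)/L=o(h)$, the right-hand side is at least $c/L$ for large $n$, with $c$ independent of $\varphi$ and $c_*$. Inserting this bound in (4) and taking $c_*$ small completes the proof. ∎

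## 5 Conditional Tests

In this section, we show that conditioning cannot deliver the preceding results. As a function of $\beta$, the null likelihood is proportional to
$$e^{-n\beta}\prod_{j\ge0}(\beta+j)^{S_j},\qquad S_j=\sum_{t=1}^nX_t\mathbf 1\{X_{t-1}=j\}.$$
A monic polynomial is determined by its roots, so $S=(S_j)_{j\ge0}$ is minimal sufficient under $\mathtt H_0$. A test has *Neyman structure* if $E_\beta(\varphi\mid S)=\zeta$. By minimality, a test of conditional level $\zeta$ given any sufficient statistic satisfies $E_\beta(\varphi\mid S)\le\zeta$.

**Theorem 5.1.** *If $E_\beta(\varphi_n\mid S)\le\zeta$ for all $n$, then $\limsup_nE_{\alpha_n,\beta}\varphi_n\le\zeta$. This holds for every $\beta>0$ and $\gamma>0$.*

*Proof.* It is enough to find a function $\widehat T_n\ge0$ of $S$ with $\widehat T_n-T_n\to0$ in $P_\beta$-probability. Indeed, Proposition 2.6 then gives
$$E_{\alpha_n,\beta}\varphi_n=E_\beta\big(\varphi_ne^{\gamma(\beta-\widehat T_n)}\big)+o(1)\le\zeta E_\beta e^{\gamma(\beta-\widehat T_n)}+o(1)=\zeta+o(1).$$
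Since $\sum_{t=1}^nX_t=\sum_jS_j$, we only need to recover $X_n/n$ from $S$.

Let $N_j=\sum_{t=1}^n\mathbf 1\{X_{t-1}=j\}$ and $M_j=\sum_{t=1}^nW_t\mathbf 1\{X_{t-1}=j\}$. Then
$$S_j-jN_j=\beta N_j+M_j,\qquad X_n-\kappa=\sum_j(S_j-jN_j).$$
Fix $\varepsilon>0$ and let $j>\varepsilon n$; constants may now depend on $\varepsilon$. Every Poisson law gives mass at most $j^{-1/2}$ to the point $j$. Therefore
$$E_\beta N_j^2\le(1+2nj^{-1/2})E_\beta N_j\le C\sqrt n\,E_\beta N_j.$$
Rosenthal's martingale inequality (Hall and Heyde, 1980, Theorem 2.12) gives $E_\beta M_j^4\le Cj^2E_\beta N_j^2$. Applying Markov's inequality to $N_j^2$ and $M_j^4$, and using $\sum_jN_j=n$,
$$\sum_{j>\varepsilon n}P_\beta(|S_j-jN_j|\ge j/2)\le C\sum_{j>\varepsilon n}\frac{E_\beta N_j^2}{j^2}\le Cn^{-1/2}.$$
So, with probability tending to one, $N_j$ is the integer $[S_j/j]$ nearest to $S_j/j$, for all $j>\varepsilon n$ simultaneously.

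On this event, the statistic $\widehat X=\kappa+\sum_{j>\varepsilon n}(S_j-j[S_j/j])$ satisfies
$$X_n-\widehat X=\sum_{t=1}^n(\beta+W_t)\mathbf 1\{X_{t-1}\le\varepsilon n\}.$$
After division by $n$, the $L^1$ norm of the right-hand side has upper limit at most
$$\beta\int_0^1P_\beta(\mathcal X(r)\le\varepsilon)\,dr+\sqrt\varepsilon,$$
which tends to zero with $\varepsilon$. Let $\varepsilon\downarrow0$ slowly with $n$, and take $\widehat T_n=\widehat X_+/n+\gamma\sum_jS_j/(2n^2)$. ∎

## 6 Discussion and Future Research

The intercept of the Poisson INARCH(1) process can be eliminated exactly from the unit root problem, with no first-order loss of local power. The loss can be made $\mathcal O(1/\log n)$, and this order is optimal for $\beta>1/2$. Conditioning fails because the null sufficient statistic asymptotically determines the likelihood ratio. The efficient exact tests use instead the incompleteness of that statistic, expressed by (5).

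The results have limitations. The constants were not optimized and no numerical study was made. Although the level is exact for every $n$, we make no claim about power at moderate sample sizes. Any finite family of the variables in (5) yields exactly similar tests through a linear program, which may be a better route to implementation than (8).

For $\beta\le1/2$, which includes the value $0.269$ fitted by Barreto-Souza and Chan, Theorems 3.1, 4.1 and 5.1 apply, but we have no matching lower bound. The faster estimation rates of Lu (2026b) suggest that a smaller loss is possible there. It is also open whether exact similarity is compatible with full local power when a dispersion parameter is unknown as well.
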